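# A General Class of Multi-Source Multifractional Processes and the Identifiability of Their Hurst Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a signal that is an unknown analytic function of time and of an unknown number of independent multifractional Brownian motions with distinct Hurst functions. We determine exactly which Hurst functions can be recovered from one path observed near a given time. A finite algebraic procedure divides the sources into visible and masked ones. A single estimator, which uses no knowledge of the model, finds the number of visible sources and their exponents almost surely. The exponent of a masked source cannot be estimated consistently, even when the rest of the model is known. We also give a necessary and sufficient condition for two such signals to have locally singular laws. The classical threshold $1/4$ for sums of fractional Brownian motions turns out to be exceptional: for a generic link function, one scalar path reveals all the Hurst functions, however far apart they are.

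## 1 Introduction

Multifractional Brownian motion (mBm) was introduced in [6, 19] to describe signals whose roughness drifts over time. We use its harmonizable form: for $t\in[0,1]$,
$$X(t)=\int_{\mathbb R}\frac{e^{\mathrm it\xi}-1}{|\xi|^{H(t)+1/2}}\,\mathrm d\widetilde W(\xi),\tag{1.1}$$
where:

- $H:[0,1]\to(0,1)$ is the Hurst function, assumed to be $C^\infty$. Its value $H(t)$ is the pointwise Hölder exponent (PHE) of $X$ at $t$. A constant $H$ gives a fractional Brownian motion (fBm).
- $\mathrm d\widetilde W$ is the Fourier transform of a real white noise, normalized by $\mathbb E|\int F\,\mathrm d\widetilde W|^2=\int|F|^2$.

Peng and Zhao [20] model a stock price by $\Phi(t,X(t))$, with $\Phi$ unknown, and estimate $H$ by localized quadratic variations. They also experiment with signals $\Phi(W(t),X(t))$, such as $WX$ and $W^2+X^2$, where $W$ is an independent Brownian motion. Their method does not apply there, and they leave this case open.

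There is a real obstruction. For a constant $H>3/4$, the law of $W+X$ is equivalent to that of $W$ [9], so no method can estimate $H$. The first question is therefore which exponents survive when several rough sources pass through an unknown nonlinear link. We answer it for any number of sources and of observed channels. The contributions are the following.

1. We attach to each model an algebra of observable functions, generated from $\Phi$ by one differentiation rule and computed in finitely many steps (Proposition 4.1).
2. We show that this algebra is a complete invariant for local singularity of the laws (Theorem 4.2).
3. We characterize the Hurst functions that can be estimated, and we construct one strongly consistent estimator for all of them (Theorem 4.3).
4. We apply the criterion to particular functional forms (Section 5). For $\Phi(t,W,X)$, the barrier $3/4$ is present only when $\Phi$ is locally of the form $\Psi(t,w+g(t,x))$.

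Section 2 presents the model and Section 3 the notation. Section 6 concludes. The main proofs are in Section 7, and auxiliary results are proved in the Appendix (Section 8).

## 2 A general class of multi-source multifractional processes

We first review related work. For one source, Coeurjolly [11] and Bardet and Surgailis [5] estimate the Hurst function of a directly observed Gaussian path. Jin et al. [18] and Peng and Zhao [20] allow an unknown link.

For several sources, the sharp results known to us concern sums. Take independent fBms with exponents $h_1<h_2$. On a bounded interval, the law of their sum is equivalent to that of the rougher one if $h_2-h_1>1/4$, and singular otherwise; see Cheridito [9], van Zanten [24] and Picard [21]. Dozzi et al. [14] construct estimators for Brownian motion plus fBm. Chong et al. [10] obtain optimal rates and show that correlation between these two components removes the barrier. Recent work [2, 8] treats sums of several fBms, and Abry et al. [1] treat invertible linear mixtures observed over a long time. Schell and Oberhauser [22] separate nonlinear mixtures of independent processes, provided the mixing map is invertible. Our sources are independent, and our link need be neither linear nor invertible.

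Several of our tools have known antecedents. Generating observable functions by repeated differentiation comes from control theory [16]. Crisan et al. [12] use the quadratic variation as an additional observation in filtering. Lemma 7.4 is a form of the true roughness of [15]. The estimator uses a countable family of compact sets, in the spirit of Dembo and Peres [13].

The model studied in this paper is
$$Z(t)=\Phi\big(t,X_1(t),\dots,X_d(t)\big),\tag{2.1}$$
where:

- $X_1,\dots,X_d$ are independent mBms with Hurst functions $H_1,\dots,H_d$, and $d$ is unknown.
- $\Phi:(0,1)\times\mathbb R^d\to\mathbb R^p$ is an unknown real analytic map. No rank condition is imposed, and $p=1$ is the main case.
- On an open interval $I\subset(0,1)$ the following assumption holds.

**(A)** $H_1<\dots<H_d$ on $I$, and each function $2H_k-H_i-H_j-\frac12$ is everywhere positive, everywhere negative, or identically zero on $I$.

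For fBms, (A) says only that the exponents are distinct, so all critical cases are included. In general, after relabeling the sources, (A) holds near every time of a dense open subset of the set where the $H_k$ are distinct.

## 3 Observable functions

The following notation is used throughout.

- We write $\partial_k=\partial/\partial x_k$ and $\mathrm df=\sum_k\partial_kf\,\mathrm dx_k$, so time is a parameter. For an analytic function, $f\ne0$ means that $f$ is not identically zero.

- The *order* $o(f)$ is the least $k$ with $\partial_kf\neq0$, and $\rho(f)=H_{o(f)}$. We let $h_k$ be the value of $H_k$ at a reference time in $I$, and put $h(f)=h_{o(f)}$. If $f$ depends only on $t$, then $\rho(f)=h(f)=+\infty$. By (A), the inequalities $2h_k-h_i-h_j\le\frac12$ do not depend on the reference time.

- A *system* $N$ on a connected open subset of $\mathbb R^{1+d}$ is a vector space of forms $\sum_ka_k\,\mathrm dx_k$ over the field of quotients of analytic functions. It has a unique reduced echelon basis
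$$\omega_i=\sum_{k\ge i}c_{ik}\,\mathrm dx_k\quad(i\in P),\qquad c_{il}=\delta_{il}\ \text{ for }l\in P.$$
We put $c_{ik}=0$ for $k<i$. The indices in $P$ are the *pivots*, and $Q$ is the set of the other indices. We write $N_i$ for the span of the $\omega_j$ with $j\ge i$. A point is *regular* if all the $c_{ik}$ are analytic there. The remaining points lie in the zero set of a nonzero analytic function.

- $N$ is *integrable* if it is spanned by differentials near some regular point. By the Frobenius theorem and analytic continuation, near every regular point $z$ there are then *coordinates* $u=(u_1,\dots,u_m)$ whose differentials form a basis of $N$ at each point. We set
$$\mathcal A_z(N)=\{\text{analytic germs }f\text{ at }z:\ \mathrm df\in N\}=\{F(t,u):F\text{ analytic}\}.$$

- For $\gamma\ge0$, an integrable system obeys the *rule* $(\mathrm R_\gamma)$ at a regular point $z$ if
$$f,g\in\mathcal A_z(N),\quad 2h_k-h(f)-h(g)\le\gamma\quad\Longrightarrow\quad\partial_kf\,\partial_kg\in\mathcal A_z(N).\tag{$\mathrm R_\gamma$}$$
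It is *closed* if it obeys $(\mathrm R_{1/2})$ at its regular points.

The rule has a simple meaning. In the normalized quadratic covariation of $f(t,X(t))$ and $g(t,X(t))$ at step $1/n$, source $k$ contributes a term of size $n^{-(2h_k-h(f)-h(g))}\partial_kf\,\partial_kg$. The sampling error has size $n^{-1/2}$.

Lemma 7.1 shows that $(\mathrm R_\gamma)$ is equivalent to two finite tests, in which $\partial_l$ acts on the coefficients of a form:

**(C1)** $\partial_lN_i\subset N$ for all pivots $i\le l$ with $h_l-h_i\le\gamma$.

**(C2)** $\mathrm d(c_{ik}c_{jk})\in N$ for all pivots $i,j$ and all $k$ with $2h_k-h_i-h_j\le\gamma$.

## 4 Identification of the Hurst functions

The first result constructs the object on which the two theorems depend.

**Proposition 4.1.** *Start from the system on $I\times\mathbb R^d$ spanned by the differentials of the components of $\Phi$. Repeat the following step, with $\gamma=1/2$.*

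- *If (C1) fails, choose a failing pair $(i,l)$ with $l$ minimal, and adjoin the forms $\partial_l\omega_j$, $j\ge i$.*
- *If (C1) holds and (C2) fails, adjoin a failing form $\mathrm d(c_{ik}c_{jk})$.*

*After at most $d$ steps the procedure stops at a closed system $N_*$. On any connected open subset, every closed system containing the differentials of the components of $\Phi$ contains $N_*$.*

The germs in $\mathcal A_z(N_*)$ are called *observable*. Source $k$ is **visible** if
$$\partial_kf\neq0\quad\text{and}\quad h_k\le h(f)+\tfrac14\qquad\text{for some observable }f,\tag{4.1}$$
and **masked** otherwise. Equivalently, the echelon basis of $N_*$ has $c_{ik}\ne0$ for some pivot $i$ with $h_k\le h_i+\frac14$. This equivalence follows from $\partial_kf=\sum_{i\ge o(f)}\partial_if\,c_{ik}$ and Lemma 7.1(2). In particular, visibility does not depend on $z$.

Consider now a second model with the same $p$, whose objects carry primes. For a germ $H$ of a function of time, put $\Gamma_H(f,g)=\partial_kf\,\partial_kg$ if $H=H_k$, and $\Gamma_H(f,g)=0$ if there is no such $k$.

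The two models are **conjugate at time $t$** if there are regular points $z=(t,x)$, $z'=(t,x')$ and coordinates $u,u'$ of $N_*,N'_*$ with $u(z)=u'(z')$, such that the bijection
$$f=F(t,u)\longmapsto f'=F(t,u')$$
has three properties:

- it sends $\Phi$ to $\Phi'$;
- $\rho(f')=\rho(f)$ near $t$;
- it sends $\Gamma_H(f,g)$ to $\Gamma'_H(f',g')$ whenever $2H\le\rho(f)+\rho(g)+\frac12$ near $t$.

**Theorem 4.2.** *Let two models satisfy (A) on $I$. The following are equivalent.*

1. *On some nondegenerate compact subinterval of $I$, the laws of $Z$ and $Z'$ are not mutually singular.*
2. *The models are conjugate at some time in $I$.*

We briefly compare this with the results on sums in [9, 21, 24].

1. The laws are in general not Gaussian, so the Feldman–Hájek theorem is unavailable.
2. The threshold involves three exponents. The gap $1/4$ is the case $\rho(f)=\rho(g)$.
3. A function detected by the rule becomes a new observation, which can reveal further sources. The implication from 2 to 1 shows that this iteration misses nothing.

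The next theorem answers the statistical question. Call $t_0\in I$ *exceptional* if $\{t_0\}\times\mathbb R^d$ contains no regular point of $N_*$. By analyticity, exceptional times are isolated, and there are none when $\Phi$ does not depend on $t$.

**Theorem 4.3.** *Fix $t_0\in(0,1)$.*

**(1)** *Let $I_0\subset(0,1)$ be any open interval containing $t_0$. There are Borel functions $\widehat H_n$ of the sample $\{Z(q/n):q\in\mathbb N,\ q/n\in I_0\}$, taking values in the finite lists of numbers, with the following property. For every model satisfying (A) near $t_0$, almost surely, the length of $\widehat H_n$ is eventually the number of visible sources, and*
$$\widehat H_n\longrightarrow\big(H_k(t_0)\big)_{k\text{ visible}}.$$

**(2)** *Let a model satisfy (A) near $t_0$, and let $t_0$ be nonexceptional. There are an interval $J$ around $t_0$ and $\varepsilon_0>0$ such that the law of $Z$ on $J$ is not singular with respect to:*

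- *the law obtained by any smooth change of the masked Hurst functions of uniform size at most $\varepsilon_0$;*
- *the law obtained by replacing the masked sources by suitable constants.*

*Hence, even from the whole path on $J$, one can neither estimate a masked $H_k(t_0)$ consistently nor test consistently for the presence of the masked sources.*

## 5 Application to particular functional forms

### 5.1 Two sources

**Corollary 5.1.** *Let $d=2$, $p=1$, $\partial_1\Phi\ne0$ and $\partial_2\Phi\ne0$. Source 1 is visible. Source 2 is masked if and only if*
$$H_2-H_1>\tfrac14\quad\text{and}\quad\partial_1\big(\partial_2\Phi/\partial_1\Phi\big)=0 .$$

**Proof.** Initially $\omega_1=\mathrm dx_1+c\,\mathrm dx_2$, with $c=\partial_2\Phi/\partial_1\Phi$. The choice $f=\Phi$ in (4.1) shows that source 1 is visible, and so is source 2 if the gap is at most $1/4$. If $\partial_1c\neq0$, the first step makes 2 a pivot. In the remaining case both tests hold, so $N_*$ is spanned by $\omega_1$ and source 2 is masked. $\square$

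The second condition says that $\Phi=\Psi(t,x_1+g(t,x_2))$ near points where $\partial_1\Phi$ does not vanish. Neither $x_1x_2$ nor $x_1^2+x_2^2$ has this form. So for the two test signals $WX$ and $W^2+X^2$ of [20], Theorem 4.3 recovers $H(t_0)$ whenever $H(t_0)\notin\{\frac14,\frac12,\frac34\}$, without being told the link. This includes the whole range $(\frac34,1)$. The same holds for $W^2+X$, whereas in $W+X^2$ that range is masked.

### 5.2 Generic links

**Corollary 5.2.** *Let $p=1$ and suppose that*
$$\det\big(\partial_1^{\,r}\partial_k\Phi\big)_{0\le r<d,\ 1\le k\le d}\ne0.\tag{5.1}$$
*Then all $d$ sources are visible. Condition (5.1) defines an open dense set of analytic links, for locally uniform convergence of the derivatives up to order $d$.*

*Suppose moreover that two models satisfying (A) and (5.1) are realized on one probability space. Almost surely on the event that $Z=Z'$ on $I$, we have $d=d'$ and $H_k=H_k'$ on $I$. On that event, near each time of a dense open subset of $I$,*
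$$X_i'=\pm X_i+g_i\big(t,(X_l)_{H_l>H_i+1/2}\big)$$
*with analytic functions $g_i$, which may depend on the outcome.*

**Proof.** The index 1 is a pivot, and (C1) with $i=l=1$ gives $\mathrm d(\partial_1^r\Phi)\in N_*$ for all $r$. By (5.1), every index is a pivot, hence visible.

Openness is clear. The link $\Phi_0=x_1^d+\sum_{k\ge2}x_kx_1^{k-2}$ satisfies (5.1). At a suitable point, the determinant for $\Phi+\tau\Phi_0$ is therefore a nonzero polynomial in $\tau$, which gives density.

For the last assertion, apply Proposition 7.5 on every subinterval. The $x_i'$ are normal coordinates in the sense of Section 7.1. By (7.2), their preimages $y_i$ satisfy $\partial_ly_i=\pm\delta_{il}$ for $h_l\le h_i+\frac12$. $\square$

So when the exponents span at most $1/2$, one generic scalar channel locally determines every source path, up to a sign and an analytic trend.

### 5.3 Further examples

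- **Linear links.** If $\Phi$ is a constant matrix, $N_*$ is its row space. Source $k$ is visible exactly when column $k$ is outside the span of the columns $j$ with $h_j<h_k-\frac14$. For a single row, this is the classical threshold.

- **One source reveals another.** Let $Z=X_1+X_2X_3$. If $h_2-h_1>\frac14$, the initial system is closed and only source 1 is visible. Otherwise $(\partial_2\Phi)^2=x_3^2$ is observable, and all three sources are visible, however large $h_3$ is.

- **The threshold with three exponents.** Let $Z=(X_1+X_3X_4,\ X_2+X_3)$, so that $c_{13}c_{23}=x_4$. If $2h_3-h_1-h_2\le\frac12$, source 4 is visible. Otherwise the initial system is closed and source 4 is masked. Whether $H_4$ can be estimated thus depends only on the other three exponents.

- **Exceptional times.** Let $Z=(t-t_0)X_1+X_2$, with $h_2-h_1>\frac14$. Source 2 is masked, yet the PHE of $Z$ at $t_0$ is $H_2(t_0)$. Exceptional times must therefore be excluded from Theorem 4.3(2).

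## 6 Conclusion

For analytic functions of independent mBms with distinct Hurst functions, the rule $(\mathrm R_{1/2})$ decides which models can be told apart locally and which exponents can be estimated. In particular, it settles identifiability for the analytic signals $\Phi(W,X)$ left open in [20].

The estimator of Theorem 4.3 establishes what is possible, but it is not a practical algorithm, and we prove no rate for it. We do not treat links of finite smoothness, or sources whose Hurst functions coincide on an interval.

## 7 Proofs of Theorems 4.2 and 4.3

There are two main steps. Proposition 7.5 shows that two models producing the same path are conjugate. Proposition 7.7 shows that the terms not detected by the rule can be deleted without changing the null sets. The letter $K$ denotes constants that may change from line to line.

### 7.1 Normal coordinates

A family $(y_i)_{i\in P}$ in $\mathcal A_z(N)$ is *normal at level $\gamma$* if
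$$o(y_i)=i,\qquad\partial_ly_i=\delta_{il}\quad\text{for all }l\in P\text{ with }h_l\le h_i+\gamma.\tag{7.1}$$
By triangularity, $(t,y_P,x_Q)$ is then a local chart and $\mathcal A_z(N)=\{F(t,y)\}$. A germ $F(t,y)$ has order at least $i$ exactly when $F$ involves no $y_l$ with $l<i$.

Say that $k$ is *tied* to the pivot $i$ if $\partial_ky_i\ne0$ and some pivot $j$ satisfies $\partial_ky_j\ne0$ and $2h_k-h_i-h_j\le\gamma$. We write $j(k)$ for the largest pivot $j$ with $\partial_ky_j\neq0$.

**Lemma 7.1.** *Let $N$ be integrable, $z$ regular and $\gamma\geq0$.*

1. *$(\mathrm R_\gamma)$ holds at $z$ if and only if (C1) and (C2) hold.*
2. *In that case there are normal coordinates at level $\gamma$, and $\partial_ky_i=c_{ik}$ whenever $h_k\le h_i+\gamma$.*
3. *For any such coordinates, if $k$ is tied to $i$, then $\partial_ky_i\in\mathcal A_z(N)$ and $h(\partial_ky_i)>h_i+\gamma$. If $\partial_ky_i\ne0$ and $k$ is not tied to $i$, then $2(h_k-h_i)>\gamma$.*

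The proof is in Section 8.1. Up to changes of sign of the variables $x_l$, condition (7.1) is equivalent to
$$\rho(y_i)=H_i,\qquad\Gamma_{H_l}(y_l,y_i)=\delta_{il}\quad\text{for pivots }i\le l\text{ with }h_l-h_i\le\gamma.\tag{7.2}$$
So a correspondence preserving $\rho$ and these brackets preserves normal coordinates, up to signs. Changing the sign of a source affects neither its law nor the brackets.

### 7.2 Quadratic covariations along typical paths

In Sections 7.2 and 7.3 the Hurst functions need only be Lipschitz, except in Lemma 7.2. For a path $x$, write $f[x](t)=f(t,x(t))$. Define
$$\Delta_{q,n}x=x\big(\tfrac{q+2}n\big)-2x\big(\tfrac{q+1}n\big)+x\big(\tfrac qn\big),\qquad\nu_n(J)=\big\{q:\ [\tfrac qn,\tfrac{q+2}n]\subset J\big\},$$
$$\kappa(h)=\int_{\mathbb R}\frac{|e^{\mathrm i\xi}-1|^4}{|\xi|^{2h+1}}\,\mathrm d\xi,\qquad\sigma_k(t)=\kappa(H_k(t))^{1/2}\,n^{-H_k(t)},$$
$$\zeta^k_{q,n}=\frac{\Delta_{q,n}x_k}{\sigma_k(q/n)},\qquad U_n^{ab}(J)=n^{-1/2}\sum_{q\in\nu_n(J)}\big(\zeta^a_{q,n}\zeta^b_{q,n}-\delta_{ab}\big).$$

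A path $x$ on a compact interval $J$ is *$R$-typical* if, for all $a,b,k$:

- **(T1)** $|x_k(t)-x_k(s)|\le R|t-s|^{H_k(t)}\log(e/|t-s|)$ for all $s\neq t$ in $J$;
- **(T2)** $|U_n^{ab}(J')|\le R|J'|^{1/2}\log n$ for all $n\ge2$ and all intervals $J'\subset J$;
- **(T3)** $\big|\sum_{r=1}^mU^{ab}_{2^r}(J')\big|\le Rm^{2/3}$ for all $m\geq1$ and all dyadic intervals $J'\subset J$.

It is *typical* if this holds for some $R$.

**Lemma 7.2.** *Almost surely, $(X_1,\dots,X_d)$ is typical on $[0,1]$.*

The proof is in Section 8.2. The rest of this subsection and the next one are deterministic.

Let $0<\eta\le\min(\frac12,h_1,h_{k+1}-h_k)$ for all $k$, and assume $|H_k-h_k|\le\varepsilon$ on $J$. We write $a_n\lesssim b_n$ if $|a_n|\le Kn^{c\varepsilon}b_n$, where $c$ is an absolute constant and $K$ does not depend on $n$. We always shorten $J$ so that $\varepsilon$ is a sufficiently small absolute multiple of $\eta$. Then $n^{-\eta}$ absorbs all the factors $n^{c\varepsilon}$.

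Call $f$ *$\gamma$-flat* if $\partial_a\partial_bf\ne0$ implies $h_a+h_b\ge2h(f)+\gamma$. Every function is $0$-flat.

**Lemma 7.3.** *Let $x$ be typical on $J$ and $0\le\gamma\le\frac12$. Let $f,g$ be analytic on an open box containing the graph of $x$, $\gamma$-flat, and of orders $i,j$. Then*
$$V_n(f,g):=\frac1n\sum_{q\in\nu_n(J)}\frac{\Delta_{q,n}f[x]\;\Delta_{q,n}g[x]}{(\sigma_i\sigma_j)(q/n)}=\sum_k\int_J\frac{\sigma_k^2}{\sigma_i\sigma_j}\,(\partial_kf\,\partial_kg)[x]\,\mathrm dt+M_n+r_n,$$
*where $r_n\lesssim n^{-\gamma-\eta}$ and $M_n\lesssim n^{-\gamma-\eta}+n^{-1/2}$. If $\partial_if$ and $\partial_jg$ are constants $\pm1$, then $M_n=\pm n^{-1/2}U_n^{ij}(J)$.*

**Proof.** For $a\geq i$ and $b\geq j$, put $\phi_a=(\sigma_a/\sigma_i)\,\partial_af[x]$ and $\psi_b=(\sigma_b/\sigma_j)\,\partial_bg[x]$. Apply Taylor's formula at time $q/n$. The second difference kills the term linear in time. By (T1) and flatness,
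$$\frac{\Delta_{q,n}f[x]}{\sigma_i(q/n)}-\sum_a\phi_a(q/n)\,\zeta^a_{q,n}\lesssim n^{-h_i-\gamma}+n^{-1}\lesssim n^{-\gamma-\eta},$$
and likewise for $g$. Also $\zeta^a_{q,n}\lesssim1$. So, up to an error $\lesssim n^{-\gamma-\eta}$,
$$V_n(f,g)=\sum_{a,b}\frac1n\sum_qw_{ab}(q/n)\,\zeta^a_{q,n}\zeta^b_{q,n},\qquad w_{ab}=\phi_a\psi_b.$$

Fix $a,b$ and put $\alpha=(h_a-h_i)+(h_b-h_j)$ and $\beta=\min\{1,h(\partial_af),h(\partial_bg)\}$. Flatness gives $\alpha+\beta\ge\gamma+\eta$. By (T1), $w_{ab}\lesssim n^{-\alpha}$, and its oscillation on intervals of length $\ell\in[1/n,1]$ is $\lesssim n^{-\alpha}\ell^\beta$. Hence the Riemann sum of $w_{aa}$ differs from its integral by $\lesssim n^{-\gamma-\eta}$. These integrals are the main term.

It remains to bound $\frac1n\sum_qw_{ab}(q/n)(\zeta^a_{q,n}\zeta^b_{q,n}-\delta_{ab})$. Halve $\nu_n(J)$ repeatedly, and write $w_{ab}$ as a telescoping sum of step functions. A generation of blocks with about $n\ell$ indices has $O(1/\ell)$ blocks. By (T2), each block contributes $\lesssim n^{-1}n^{-\alpha}\ell^\beta(n\ell)^{1/2}$. There are $O(\log n)$ generations, so the sum is
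$$\lesssim\max_{1/n\le\ell\le1}n^{-\alpha}\ell^\beta(n\ell)^{-1/2}\le n^{-\alpha-\beta}+n^{-\alpha-1/2}.$$
If $(a,b)\ne(i,j)$, then $\alpha\ge\eta$ and this is $\lesssim n^{-\gamma-\eta}$. The term $(a,b)=(i,j)$ is $M_n$. $\square$

Taking $\gamma=0$ and $g=f$ gives
$$V_n(f,f)\longrightarrow\int_J\big(\partial_{o(f)}f[x]\big)^2\,\mathrm dt.\tag{7.3}$$

**Lemma 7.4.** *Let $x$ be typical, and let $f$ be analytic on a connected neighborhood of its graph. If $f[x]$ vanishes on an interval, then $f=0$.*

**Proof.** Work on a short interval and in a small box. We use downward induction on $i$ for functions of $(t,x_i,\dots,x_d)$. The claim is clear for functions of $t$ alone.

If $f[x]=0$, then $\partial_if[x]=0$, either trivially or by (7.3). Iterating, $\partial_i^rf[x]=0$ for all $r$. By analyticity, $f(t,a,x_{i+1}(t),\dots,x_d(t))=0$ for every fixed $a$ in the $i$-th side of the box. The induction hypothesis gives $f(\cdot,a,\cdot)=0$ for each such $a$. $\square$

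### 7.3 Two models producing the same path are conjugate

**Proposition 7.5.** *Consider two models with Lipschitz Hurst functions satisfying (A) on an interval $J$. Let $x,x'$ be typical paths for them, and let $\Phi,\Phi'$ be analytic on connected neighborhoods of their graphs. If $\Phi[x]=\Phi'[x']$ on $J$, then for some $t\in J$ there is a conjugacy at the points $(t,x(t))$ and $(t,x'(t))$. It satisfies $f[x]=f'[x']$ near $t$.*

**Proof.** *Step 1: fixing the exponents.* Consider the constant $1/2$ and all functions $2H-H^*-H^{**}$, where $H,H^*,H^{**}$ are Hurst functions of either model. Shrink $J$ so that any two of these finitely many continuous functions are identical or nowhere equal. The same then holds for any two Hurst functions.

Choose the reference time inside $J$, and let $\mathcal E$ be the set of values of the above functions at that time. It contains $0$, $1/2$, and all differences of exponents. Let $\eta$ be smaller than all the exponents and all the gaps in $\mathcal E$. Shrink $J$ again, as described before Lemma 7.3.

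*Step 2: a maximal correspondence.* Call two germs $f,f'$ at $(t,x(t))$ and $(t,x'(t))$ *matched* if $f[x]=f'[x']$ near $t$. Among all interior times and all matched families $(u_a,u_a')_{a\le m}$ with $\mathrm du_1\wedge\dots\wedge\mathrm du_m\neq0$, choose one with $m$ maximal. Let $N$ and $N'$ be spanned by the $\mathrm du_a$ and the $\mathrm du'_a$.

By Lemma 7.4, a nonzero analytic function is nonzero along the path at a dense open set of times. We may therefore move $t$ slightly so that, with $z=(t,x(t))$ and $z'=(t,x'(t))$:

- the forms $\mathrm du_a$ are independent at $z$;
- the rank of the forms $\mathrm du_a'$ is constant near $z'$;
- $z$ is regular for $N$ and $N_*$, and $z'$ is regular for $N'$ and $N'_*$.

The forms $\mathrm du'_a$ are independent. Otherwise the rank theorem would express some $u'_a$ analytically through $t$ and the others. The same relation would hold for $u$ along $x$, hence identically by Lemma 7.4, which is impossible.

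If $(f,f')$ is matched at $t$, maximality gives $f=F(t,u)$. Then $f'-F(t,u')$ vanishes along $x'$, so it is zero. The matched pairs are therefore exactly the pairs $(F(t,u),F(t,u'))$. They define a bijection $f\mapsto f'$ from $\mathcal A_z(N)$ to $\mathcal A_{z'}(N')$, which sends $\Phi$ to $\Phi'$.

This bijection preserves $\rho$. Suppose, say, that $h(f)<h(f')$. By (7.3) and Lemma 7.4, $V_n(f,f)$ has a positive limit. Computing the same increments from $f'[x']$ and using (T1) gives $V_n(f,f)\lesssim n^{-2\eta}$, a contradiction.

*Step 3: the brackets are matched.* The *weight* of $\Gamma_H(f,g)$ is the value of $2H-\rho(f)-\rho(g)$ at the reference time. Brackets of negative weight vanish in both models. We prove by induction on $\gamma\in\mathcal E\cap[0,\frac12]$ that $\Gamma_H(f,g)$ and $\Gamma'_H(f',g')$ are matched whenever their weight is at most $\gamma$. Assume this for all weights below $\gamma$.

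Suppose first that $f,g,f',g'$ are $\gamma$-flat. If $\gamma=\frac12$, suppose also that their first nonzero partial derivatives are $\pm1$. Let $\Gamma_H(f,g)$ have weight $\gamma$, and put
$$D=\Gamma_H(f,g)[x]-\Gamma'_H(f',g')[x'].$$
If $D$ does not vanish near $t$, choose a dyadic interval $J'$ close to $t$ on which $|D|$ is bounded below. On $J'$ the statistics $V_n(f,g)$ and $V_n(f',g')$ are equal, because the increments and the normalizations are the same.

Subtract their expansions from Lemma 7.3. Terms of weight below $\gamma$ cancel, and terms of larger weight are $\lesssim n^{-\gamma-\eta}$. Thus
$$\int_{J'}\frac{\kappa(H)\;n^{-(2H-\rho(f)-\rho(g))}}{\kappa(\rho(f))^{1/2}\kappa(\rho(g))^{1/2}}\;D\,\mathrm dt+M_n-M'_n\lesssim n^{-\gamma-\eta}.\tag{7.4}$$

If $\gamma<\frac12$, then $\gamma+\eta\le\frac12$, so $M_n,M_n'\lesssim n^{-\gamma-\eta}$. The integral has modulus at least a positive constant times $n^{-\gamma-4\varepsilon}$. This contradicts (7.4).

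If $\gamma=\frac12$, the exponent in (7.4) is identically $\frac12$, by Step 1. Multiply by $n^{1/2}$ and average over $n=2,4,\dots,2^m$. By (T3), the contributions of $M_n$ and $M_n'$ tend to zero, while the integral gives a nonzero constant. This is again a contradiction. So $D=0$ near $t$ in both cases.

For $\gamma=0$ this covers all $f,g$. For $\gamma>0$, let $\gamma'\ge0$ be the preceding element of $\mathcal E$. By the induction hypothesis, $N$ and $N'$ obey $(\mathrm R_{\gamma'})$. Take normal coordinates $y_i$ of $N$ at level $\gamma'$. By (7.2), their images are normal up to signs.

Suppose $\partial_a\partial_by_i\ne0$, so that $a,b\ge i$. By Lemma 7.1(3), one of the following holds:

- $h_a-h_i>\gamma'$;
- $h_b-h_i>\gamma'$;
- both $2(h_a-h_i)>\gamma'$ and $2(h_b-h_i)>\gamma'$.

All these numbers belong to $\mathcal E$, so exceeding $\gamma'$ means being at least $\gamma$. In each case $h_a+h_b\ge2h_i+\gamma$. Hence the $y_i$, and likewise the $y_i'$, are $\gamma$-flat, and the argument above applies to every pair $(y_i,y_j)$.

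For general $f=F(t,y)$ and $g=G(t,y)$,
$$\Gamma_H(f,g)=\sum_{i\ge o(f),\ j\ge o(g)}\partial_{y_i}F\;\partial_{y_j}G\;\Gamma_H(y_i,y_j),$$
and the same formula holds with primes. No bracket on the right has larger weight than the one on the left. This completes the induction.

*Step 4: restriction to observable functions.* Now $N$ and $N'$ are closed, so they contain $N_*$ and $N'_*$. Let $y$ be normal coordinates of $N_*$ at level $1/2$. Their images have distinct orders and first nonzero partial derivatives $\pm1$. So $z'$ is regular for the system spanned by the $\mathrm dy_i'$, and the algebra of that system is the image of $\mathcal A_z(N_*)$.

By Step 3, this image obeys $(\mathrm R_{1/2})$. It contains the components of $\Phi'$, so it contains $\mathcal A_{z'}(N'_*)$ by Proposition 4.1. The same argument for the inverse bijection gives equality. $\square$

### 7.4 Deleting the undetected terms

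Fix a compact interval $J\subset(0,1)$. Let $\mathcal W^s$ be the $L^2$ Sobolev space of order $s$ on $J$.

**Lemma 7.6.** *Let $X$ be an mBm with $|H-h|\le\varepsilon$ on $J$, where $2\varepsilon<\min(h,1-h)$. Let $\mathcal H$ be its Cameron–Martin space in $C(J)$.*

1. *$\mathcal W^s\subset\mathcal H$ continuously if $h+\frac12+\varepsilon<s<2$. Also $\mathcal H\subset\mathcal W^s$ if $s<h+\frac12-\varepsilon$.*
2. *On $J$ we have $X=X^{(0)}+\sum_{n\ge1}\sum_{\lambda\in\Lambda_n}\mathsf g_\lambda e_\lambda$, with $\#\Lambda_n\le K2^n$. Here the $\mathsf g_\lambda$ are independent standard normal variables, $X^{(0)}$ is an independent Gaussian element of $C^2(J)$, and the $e_\lambda$ are deterministic and smooth. For $0\le r\le2$, with sums over $\Lambda_n$,*
$$\begin{aligned}\Big\|\sum v_\lambda e_\lambda\Big\|_{\mathcal W^r}&\le K2^{n(r-h-1/2+\varepsilon)}|v|_2,\\ \Big\|\sum v_\lambda e_\lambda\Big\|_{C^r}&\le K2^{n(r-h+\varepsilon)}|v|_\infty,\\ \Big\|\sum e_\lambda^2\Big\|_{\mathcal W^r}&\le K2^{n(r-2h+2\varepsilon)}.\end{aligned}\tag{7.5}$$

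The proof is in Section 8.3.

Let $0<h_1<\dots<h_d<1$, and let $P,Q$ partition the indices. For $i\in P$, write $y_{\gg i}$ for the family of the $y_l$ with $l\in P$ and $h_l>h_i+\frac12$. Let $T_i,L_i\subset\{k\in Q:k>i\}$ satisfy
$$2h_k-h_i-h_m>\tfrac12\qquad\text{whenever }k\in L_i\cap(T_m\cup L_m).\tag{7.6}$$
Let $C_{ik}$ and $G_i$ be smooth and bounded, with bounded derivatives of all orders. Define $Y$, from the largest index downward, by
$$Y_i=X_i+\sum_{k\in T_i}C_{ik}(t,Y_{\gg i})\,X_k+G_i\big(t,Y_{\gg i},X_{L_i}\big),\qquad i\in P.\tag{7.7}$$
Let $\widetilde Y$ be the solution when all the $G_i$ are zero.

**Proposition 7.7.** *There is $\varepsilon>0$, depending only on $h_1,\dots,h_d$, with the following property. Suppose $|H_k-h_k|\le\varepsilon$ on $J$ for all $k$, and let $E\in\sigma(X_Q)$ have positive probability. Then the law of $Y$ on $J$, conditioned on $E$, is equivalent to the law of $\widetilde Y$.*

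The term $G_i$ need not belong to the Cameron–Martin space $\mathcal H_i$ of $X_i$. We insert it one scale at a time, using Slepian-type Gaussian interpolation.

**Proof.** Take $9\varepsilon$ smaller than every positive number among $h_k$, $1-h_k$, $h_k-h_i$ and $2h_k-h_i-h_m-\frac12$. Put $s_i=h_i+\frac12+2\varepsilon$ and $s_i'=s_i+\varepsilon$. Lemma 7.6(1) and the standard product estimate in $\mathcal W^{s_i}$, which follows from Bony's decomposition [4, Chapter 2], give
$$\|aw\|_{\mathcal H_i}\le K\|aw\|_{\mathcal W^{s_i}}\le K\big(\|a\|_\infty\|w\|_{\mathcal W^{s_i}}+\|a\|_{C^{s_i'}}\|w\|_{L^2}\big).\tag{7.8}$$
In particular $C^{s_i'}\subset\mathcal H_i$.

Let $\mathcal I_i(v)$ be the Wiener integral of $v\in\mathcal H_i$ with respect to $X_i$. We apply it only to integrands independent of $X_i$. Let $X_k^{(n)}$ be the expansion of Lemma 7.6 truncated after level $n$. Let $Y^{(n)}$ solve (7.7) with $X^{(n)}$ in place of $X$ *inside the functions $G_i$ only*. Then $Y^{(n)}\to Y$ uniformly, almost surely.

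*Step 1: smooth shifts.* If $y_l$ occurs in $y_{\gg i}$, then $h_l>\frac12$, so $y_{\gg l}$ is empty. Moreover $s_i'\le h_l-2\varepsilon<1$. The equation for $Y_l$ then shows that $Y_{\gg i}\in C^{s_i'}$ in every system considered below.

Consider two triangular systems $Y_i=X_i+S_i(Y_{\gg i})$ and $\overline Y_i=X_i+(S_i+v_i)(\overline Y_{\gg i})$. Here $S_i$ and $v_i$ may depend on $X_Q$, and $v_i$ takes values in $\mathcal H_i$. Condition on $X_Q$, and apply the Cameron–Martin formula to each coordinate given those of larger index. For bounded measurable $F$ we get
$$\mathbb EF(\overline Y)=\mathbb E[F(Y)\mathcal L],\qquad\mathcal L=\exp\sum_i\Big(\mathcal I_i\big(v_i(Y_{\gg i})\big)-\tfrac12\|v_i(Y_{\gg i})\|_{\mathcal H_i}^2\Big).\tag{7.9}$$
Since $X^{(n)}$ is $C^2$, the law of $Y^{(n)}$ is equivalent to that of $\widetilde Y$.

*Step 2: interpolation across one scale.* Fix $n\ge1$ and a measurable $F$ with $|F|\le1$. Let $\Lambda^k$ be the level-$n$ index set of $X_k$. Let $\Lambda$ be the disjoint union of these sets over $k\in Q$, and let $\mathsf g=(\mathsf g_\lambda)_{\lambda\in\Lambda}$.

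In the system defining $Y^{(n)}$, replace $\mathsf g$ by a vector $\alpha$ in the linear terms, and by a vector $\beta$ inside the $G_i$. With $\theta=(\alpha,\beta)$, write the result as $Y_i^\theta=X_i+S_i^\theta(Y^\theta_{\gg i})$, and put $\varphi(\theta)=\mathbb EF(Y^\theta)$. Gaussian integration by parts gives
$$\mathbb EF(Y^{(n)})-\mathbb EF(Y^{(n-1)})=\mathbb E\varphi(\mathsf g,\mathsf g)-\mathbb E\varphi(\mathsf g,0)=\int_0^1\sum_\lambda\mathbb E\big[D_\lambda D'_\lambda\varphi(\mathsf g,\tau\mathsf g)\big]\,\mathrm d\tau,\tag{7.10}$$
where $D_\lambda=\partial_{\beta_\lambda}$ and $D_\lambda'=\partial_{\alpha_\lambda}+\tau\partial_{\beta_\lambda}$.

Apply (7.9) with $v_i=S_i^\theta-S_i^0$, differentiate the density twice, and change the measure back. For directional derivatives $D,D'$ in $\theta$, this yields
$$DD'\varphi=\mathbb E\Big[F(Y^\theta)\Big\{\sum_{i,m}\Big(\mathcal I_i(DS_i)\,\mathcal I_m(D'S_m)-\delta_{im}\langle DS_i,D'S_i\rangle_{\mathcal H_i}\Big)+\sum_i\mathcal I_i(DD'S_i)\Big\}\Big].\tag{7.11}$$
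The derivatives of $S_i^\theta(y)$ are taken at fixed $y$ and then evaluated at $y=Y^\theta_{\gg i}$.

These operations are justified as follows. The map $\theta\mapsto v_i$ is smooth with values in $C^{s_i'}$, so the conditionally Gaussian field $\theta\mapsto\mathcal I_i(v_i)$ has a smooth version. Hence so does the density $\mathcal L(\theta)$. After the change of measure, the $L^1$ norms of its first two derivatives are those of $\sum_i\mathcal I_i(DS_i)$ and of the braces in (7.11). They grow at most polynomially in $\theta$. We may thus integrate by parts in $\mathcal L$ pathwise, and then apply Fubini's theorem.

*Step 3: estimates.* Take $\theta=(\mathsf g,\tau\mathsf g)$. The sources inside $G_i$ are then
$$\widehat X_k=X_k^{(n-1)}+\tau\sum_{\lambda\in\Lambda^k}\mathsf g_\lambda e_\lambda.$$
Let $\Xi$ denote random variables whose moments of every order are bounded uniformly in $n$ and $\tau$. The moment norms of $\max_\lambda|\mathsf g_\lambda|$ are $O(\sqrt n)$. So (7.5) gives
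$$\|\widehat X_k\|_{C^{h_k-2\varepsilon}}\le\Xi,\qquad\|\widehat X_k\|_{C^r}\le\Xi\,2^{nr}\quad(0\le r\le2).$$
As in Step 1, $\|Y^\theta_{\gg i}\|_{C^{s_i'}}\le\Xi$.

Let $a$ be one of $C_{ik}$, $\partial_kG_i$, $\partial_k^2G_i$, evaluated along these paths. Then
$$\|a\|_\infty\le K,\qquad\|a\|_{C^{s_i'}}\le\Xi\,2^{ns_i'}.\tag{7.12}$$
For $s_i'<1$ this follows by composition with a Lipschitz function. For $s_i'\geq1$ the family $y_{\gg i}$ is empty, so $\|a\|_{C^2}\le\Xi\,2^{2n}$, and we interpolate.

Define operators from $\mathbb R^{\Lambda^k}$ to $\mathcal H_i$ by
$$A_i^kv=\sum_{\lambda\in\Lambda^k}v_\lambda D_\lambda S_i=\partial_kG_i\sum_\lambda v_\lambda e_\lambda,$$
$$B_i^kv=\sum_{\lambda\in\Lambda^k}v_\lambda D'_\lambda S_i=(C_{ik}+\tau\partial_kG_i)\sum_\lambda v_\lambda e_\lambda,$$
where $C_{ik}=0$ for $k\notin T_i$. The first vanishes unless $k\in L_i$, and the second unless $k\in T_i\cup L_i$. By (7.5), (7.8) and (7.12),
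$$\|A_i^k\|+\|B_i^k\|\le\Xi\,2^{n(h_i-h_k+4\varepsilon)}.$$

Fix $i,m,k$, and sum the first expression in the braces of (7.11) over $\lambda\in\Lambda^k$.

- If $i<m$, the sum is $\mathcal I_i(A_i^kw)$, where $w_\lambda=\mathcal I_m(D'_\lambda S_m)$. The pair $(A_i^k,w)$ is independent of $X_i$, and $\mathbb E|w|_2^2\le\#\Lambda^k\,\mathbb E\|B_m^k\|^2$.
- If $m<i$, the same argument applies with the two factors exchanged.
- If $i=m$, condition on all sources except $X_i$. The sum is a centered Gaussian quadratic form, with variance at most $2\|A_i^k(B_i^k)^*\|_{\mathrm{HS}}^2\le2\,\#\Lambda^k\|A_i^k\|^2\|B_i^k\|^2$.

In each case the sum vanishes unless $k\in L_i\cap(T_m\cup L_m)$. By (7.6), its $L^1$ norm is then at most
$$K2^{n(1/2+h_i+h_m-2h_k+8\varepsilon)}\le K2^{-n\varepsilon}.$$

For the last expression in (7.11), we have
$$\sum_{\lambda\in\Lambda^k}D_\lambda D'_\lambda S_i=\tau\,\partial_k^2G_i\sum_{\lambda\in\Lambda^k}e_\lambda^2.$$
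This vanishes unless $k\in L_i$, and its $\mathcal H_i$ norm is at most $\Xi\,2^{n(1/2+h_i-2h_k+5\varepsilon)}$. By (7.6) with $m=i$, this is at most $\Xi\,2^{-n\varepsilon}$.

By (7.10), the laws of $Y^{(n)}$ and $Y^{(n-1)}$ are within $K2^{-n\varepsilon}$ in total variation. They therefore converge in total variation, and the limit is the law of $Y$. By Step 1, this law is absolutely continuous with respect to that of $\widetilde Y$. The same is then true conditionally on $E$.

*Step 4: the reverse absolute continuity.* We use downward induction on $i\in P$. Assume that the law of $Y_{>i}$ given $E$ is equivalent to that of $\widetilde Y_{>i}$. Let $\mu_y$ be the law of $Y_i$ given $E$ and $Y_{>i}=y$. Let $\widetilde\mu_y$ be the law of $\widetilde Y_i$ given $\widetilde Y_{>i}=y$. By Step 3, $\mu_y\ll\widetilde\mu_y$ for almost every $y$.

The source $X_i$ is independent of $(\mathbf 1_E,Y_{>i},Y_i-X_i)$. So $\mu_y$ is a convolution with the law of $X_i$, and its null sets are stable under translations by $\mathcal H_i$.

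Given the coordinates of larger index, each $\widetilde Y_l$ is a continuous linear function of $(X_l,X_Q)$. Successive conditioning shows that, given $\widetilde Y_{>i}=y$, the vector $X_Q$ is Gaussian with covariance at most its original one. So $\widetilde\mu_y$ is Gaussian. Its covariance lies between those of $X_i$ and of $X_i+\sum_kC_{ik}(\cdot,y)X_k$, with $y$ frozen and the sources unconditioned.

For $k>i$ we have $C_{ik}(\cdot,y)\mathcal H_k\subset\mathcal H_i$, by Lemma 7.6(1) and (7.8). Hence the Cameron–Martin space of $\widetilde\mu_y$ is $\mathcal H_i$, as a set.

It follows that the set $\{\mathrm d\mu_y/\mathrm d\widetilde\mu_y=0\}$ is invariant, up to null sets, under all Cameron–Martin translations of $\widetilde\mu_y$. Such a set has Gaussian measure 0 or 1 [7, Section 2.5]. It cannot have measure 1, so $\mu_y$ and $\widetilde\mu_y$ are equivalent. $\square$

We now put a model into the form (7.7). Let $z$ be a regular point of $N_*$, and take its time as the reference time. Let $y$ be normal coordinates at level $1/2$, and write $\Phi=\Psi(t,y)$.

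Let $T_i$ be the set of nonpivots tied to $i$. For $k\in T_i$ we have $h_k\le h_i+\frac12$, and Lemma 7.1(3) gives $\partial_ky_i=C_{ik}(t,y_{\gg i})$. Let $L_i$ consist of the nonpivots $k$ such that either $h_k>h_i+\frac12$, or $\partial_ky_i\ne0$ and $k$ is not tied to $i$.

The functions $y_{\gg i}$ involve no $x_k$ with $h_k\le h_i+\frac12$. So for such $k$, the function $y_i-x_i-\sum_{l\in T_i}C_{il}x_l$ depends on $x_k$ only if $k\in L_i$. The pivot variables $x_l$ with $h_l>h_i+\frac12$ can be expressed through $t$, $y_{\gg i}$ and $x_{L_i}$. Therefore, near $z$,
$$y_i=x_i+\sum_{k\in T_i}C_{ik}(t,y_{\gg i})\,x_k+G_i(t,y_{\gg i},x_{L_i}).\tag{7.13}$$

Condition (7.6) holds. It is immediate if $h_k$ exceeds $h_i+\frac12$ or $h_m+\frac12$. Otherwise $\partial_ky_i\ne0$, $\partial_ky_m\ne0$ and $k$ is not tied to $i$, which gives the inequality.

Extend $C_{ik}$ and $G_i$ by smooth cutoffs. Choose a small box $J\times V\times V_Q$ around $z$ in the chart $(t,y,x_Q)$, with $V,V_Q$ open, on which they are unchanged. Take $J$ short enough for Proposition 7.7. Define a measure on paths by
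$$\pi(B)=\mathbb P\big(\widetilde Y(J)\subset V,\ \Psi(\cdot,\widetilde Y)\in B\big).$$

**Lemma 7.8.** *The measure $\pi$ is nonzero and absolutely continuous with respect to the law of $Z$ on $J$.*

**Proof.** By Lemma 7.6(1), $X$ has full support in $C(J)^d$. The map $X\mapsto\widetilde Y$ is continuous and onto, so $\pi\ne0$. The event $E=\{X_Q(J)\subset V_Q\}$ also has positive probability.

On $E\cap\{Y(J)\subset V\}$, comparison of (7.7) and (7.13) shows that $(t,X(t))$ is the point with coordinates $(t,Y(t),X_Q(t))$. So $Z=\Psi(\cdot,Y)$ on that event. If $\mathbb P(Z\in B)=0$, Proposition 7.7 gives $\pi(B)=0$. $\square$

This proof uses only (7.6), (7.13) and the identity $\Phi=\Psi(t,y)$.

### 7.5 Proof of Theorem 4.2

Assume statement 1. For each model, the signals produced by typical paths form a $\sigma$-compact set, which has probability one by Lemma 7.2. The laws are not singular, so these two sets meet. Proposition 7.5 gives statement 2.

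Assume statement 2. Take normal coordinates $y$ at $z$. By (7.2), their images $y'$ are normal after sign changes, and corresponding pivots have the same Hurst functions near $t$.

Let $k\in T_i$. Then $2h_k-2h_{j(k)}\le\frac12$, so the conjugacy preserves $\Gamma_{H_k}(y_j,y_j)$ for all pivots $j\ge j(k)$. Hence there is a nonpivot $k'$ with $H'_{k'}=H_k$ near $t$, and $j(k')$ corresponds to $j(k)$.

After a possible sign change of $x'_{k'}$, the germ $\partial_{k'}y'_{j(k)}$ is the image of $\partial_ky_{j(k)}$. Dividing the brackets $\Gamma_{H_k}(y_l,y_{j(k)})$ by this germ, we see that $\partial_{k'}y_l'$ is the image of $\partial_ky_l$ whenever $2h_k-h_l-h_{j(k)}\le\frac12$. The same reasoning applies with the models exchanged.

So, after relabeling, the two models have the same $\Psi$, $T_i$, $C_{ik}$ and base value $y(z)$. The sources occurring in $\widetilde Y$ have the same Hurst functions near $t$. With common cutoffs and common $J$ and $V$, they have the same measure $\pi$. By Lemma 7.8, their laws on $J$ are not singular. $\square$

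### 7.6 Proof of Theorem 4.3

**Part (2).** Choose a regular point $z=(t_0,x^0)$ and use (7.13). Pivots are visible. An index $k\in T_i$ is visible too, by (4.1) with $f=y_{j(k)}$. So the masked sources occur only in the functions $G_i$.

Take $\varepsilon$ from Proposition 7.7, put $\varepsilon_0=\varepsilon/2$, and choose $J$ so that $|H_k-h_k|\le\varepsilon_0$ on $J$. Perturbing the masked Hurst functions by at most $\varepsilon_0$ leaves $\pi$ unchanged, and Lemma 7.8 still applies. The same holds if each masked $X_k$ is replaced by $x_k^0$. So none of these laws is singular with respect to the original one.

A consistent estimator or test would converge almost surely under both laws along a common subsequence. Different limits would make the laws singular.

**Part (1).** We construct countably many compact sets of triples $(H,\Phi,x)$. Choose:

- integers $d$ and $R$;
- a compact interval $J\subset I_0$ with rational endpoints and $t_0$ in its interior;
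- a complex polydisc $\mathbb D\subset\mathbb C^{1+d}$ with real rational center and rational radius;
- a sign, possibly zero, for each function $2H_k-H_i-H_j-\frac12$.

Impose the following conditions.

- The $H_k$ are $R$-Lipschitz on $J$, and $H_1$, $1-H_d$ and $H_{k+1}-H_k$ are at least $1/R$.
- Each function $2H_k-H_i-H_j-\frac12$ is zero, at least $1/R$, or at most $-1/R$ on $J$, according to its prescribed sign.
- $\Phi$ is holomorphic and bounded by $R$ on $\mathbb D$, and real at real points.
- $x$ is $R$-typical for $H$ on $J$, and its graph lies in the closed concentric polydisc of half the radius.

All these conditions are closed. By the Arzelà–Ascoli and Montel theorems, they define a compact set.

We refine these sets so that the visible indices are constant on each. Every entry met in Proposition 4.1 is a rational expression, with integer coefficients, in finitely many derivatives of $\Phi$. Each decision of the procedure, including the final test of visibility, asks whether a polynomial in these derivatives vanishes identically. So, given $d$ and the signs, each link has a finite record of polynomials and answers that determines its visible indices. There are countably many records.

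Fix a record. Require its vanishing polynomials to vanish, and the others to have supremum at least $1/R$ in modulus on the smaller polydisc. These conditions are closed as well. Enumerate the resulting compact sets as $\mathcal K_1,\mathcal K_2,\dots$, with intervals $J_1,J_2,\dots$

Let $r_n$ be the least $r$ for which some $(H',\Phi',x')\in\mathcal K_r$ satisfies
$$\Phi'[x'](q/n)=Z(q/n)\qquad\text{for all }q/n\in J_r.$$
Among these elements of $\mathcal K_{r_n}$, let $\widehat H_n$ be the lexicographically least list $(H'_k(t_0))_{k\text{ visible}}$. If no $r$ exists, let $\widehat H_n$ be the empty list. By compactness, this is a well-defined Borel function of the sample.

By Lemma 7.2, the true triple, suitably restricted, almost surely belongs to some $\mathcal K_r$. So $r_n$ is bounded. Every subsequence therefore has a further subsequence along which $r_n$ equals a constant $r$ and the selected triples converge in $\mathcal K_r$. Their limit satisfies $\Phi'[x']=Z$ on $J_r$.

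By Proposition 7.5, the limiting model is conjugate to the true one at times arbitrarily close to $t_0$. Conjugacy preserves the visible Hurst functions. Indeed, (4.1) says that $\Gamma_{H_k}(f,f)\ne0$ for some observable $f$ with $2H_k\le2\rho(f)+\frac12$. By continuity, the two visible lists agree at $t_0$. Every subsequence of $\widehat H_n$ thus has a further subsequence converging to the true list. $\square$

## 8 Appendix

### 8.1 Proofs of Lemma 7.1 and Proposition 4.1

The form $\partial_l\omega_j$ has zero entries at all pivots. Hence
$$\partial_lN_i\subset N\iff\partial_l\omega_j=0\ \text{for all }j\ge i\iff\partial_lN_i\subset N_i .$$
We work near a regular point $z$ of an integrable system $N$.

**(a)** *If $\partial_lN_l\subset N$ for all pivots $l<l_0$, then $N_i$ is integrable for all pivots $i\le l_0$.*

For the first pivot, $N_i=N$. Suppose that $N_l$ is integrable, with coordinates $u$, and that $\partial_lN_l\subset N_l$. Then each $\partial_lu_a$ is a function of $(t,u)$. So $\partial_l$ induces a vector field in the variables $u$, which does not vanish because $\omega_l(\partial_l)=1$. Straightening it gives $\dim N_l-1$ independent first integrals. Their differentials span $N_i$ for the next pivot $i$.

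**(b)** *Under (C1), normal coordinates exist.*

By (a), $N_i$ is integrable. The derivations $\partial_l$, for pivots $l$ with $h_i\le h_l\le h_i+\gamma$, induce commuting vector fields in its coordinates. They are independent because $\omega_j(\partial_l)=\delta_{jl}$. Straightening them simultaneously gives $y_i$ satisfying (7.1). Then
$$\mathrm dy_i=\omega_i+\sum_{l\in P,\ h_l>h_i+\gamma}\partial_ly_i\;\omega_l,$$
so $\partial_ky_i=c_{ik}$ whenever $h_k\le h_i+\gamma$.

**(c)** *A step of the procedure at level $\gamma$ produces a strictly larger integrable system. This system lies in every integrable $N'\supset N$ that obeys $(\mathrm R_\gamma)$ at a point regular for both $N$ and $N'$.*

For a step of the first kind, $N_i$ and $N_l$ are integrable, by (a) and the minimality of $l$. Let $u$ be coordinates of $N_i$. The new system is spanned by $N$ and the $\mathrm d(\partial_lu_a)$, so it is integrable. Choose $f\in\mathcal A_z(N)$ of order $l$. The rule puts $(\partial_lf)^2$ and $\partial_lf\,\partial_lu_a$ in $\mathcal A_z(N')$. Differentiating and dividing by $\partial_lf$ gives $\mathrm d(\partial_lf)\in N'$, and then $\mathrm d(\partial_lu_a)\in N'$.

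For a step of the second kind, integrability is clear. We have $k\ge i,j$, so $h_k-h_i$ and $h_k-h_j$ are at most $\gamma$. By (b), $c_{ik}c_{jk}=\partial_ky_i\,\partial_ky_j$, and the rule puts this in $\mathcal A_z(N')$.

**(d)** *(C1) and (C2) imply $(\mathrm R_\gamma)$ at every regular point.*

Let $f,g\in\mathcal A_z(N)$ and $2h_k-h(f)-h(g)\le\gamma$. We may assume $o(f),o(g)\le k$. Summing over pivots,
$$\partial_kf\,\partial_kg=\sum_{o(f)\le i\le k}\ \sum_{o(g)\le j\le k}\partial_if\,\partial_jg\;c_{ik}c_{jk}.$$
Here $h_i-h(f)\le\gamma$ and $h_j-h(g)\le\gamma$, so $\partial_if,\partial_jg\in\mathcal A_z(N)$ by (C1). Also $c_{ik}c_{jk}\in\mathcal A_z(N)$ by (C2).

Taking $N'=N$ in (c) shows that the rule implies both tests. With (b) and (d), this proves parts 1 and 2 of Lemma 7.1. Proposition 4.1 follows from (c) and (d), since the dimension is at most $d$.

For part 3, let $k$ be tied to $i$, and put $j=j(k)\geq i$. Then $2h_k-2h_j\le2h_k-h_i-h_j\le\gamma$. So $(\partial_ky_j)^2$ and $\partial_ky_i\,\partial_ky_j$ belong to $\mathcal A_z(N)$, and hence so does $\partial_ky_i$, as in (c). By (7.1), $\partial_l\partial_ky_i=0$ for all pivots $l$ with $h_l\le h_i+\gamma$. The order of an element of $\mathcal A_z(N)$ that depends on $x$ is a pivot, so $h(\partial_ky_i)>h_i+\gamma$. The last assertion is the case $j=i$ of the definition of tied. $\square$

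### 8.2 Proof of Lemma 7.2

Consider one source. Let $B(t,h)$ be the integral (1.1) with $h$ in place of $H(t)$. By the isometry, uniformly for $h$ in compact subsets of $(0,1)$ and for $r\le2$,
$$\|\partial_h^rB(t,h)\|_2\le K,\qquad\|\partial_h^rB(t+\delta,h)-\partial_h^rB(t,h)\|_2\le K\delta^h\log^r(e/\delta).$$
So the dyadic increments of $X$ at level $m$, multiplied by $2^{mH(q2^{-m})}$, have bounded variances. By the Borel–Cantelli lemma they are $O(m)$, uniformly in $q$. Dyadic chaining and the Lipschitz property of $H$ give (T1).

Define $\widetilde\zeta_{q,n}$ like $\zeta_{q,n}$, but from $B(\cdot,H(q/n))$. It has variance one. Expand in $h$ to second order, and use the bounds above together with $\Delta_{q,n}H=O(n^{-2})$. This gives $\|\zeta_{q,n}-\widetilde\zeta_{q,n}\|_2\le Kn^{-1}\log n$. If $\widetilde U$ denotes the corresponding statistic, then
$$\|U_n^{ab}(J')-\widetilde U_n^{ab}(J')\|_2\le K|J'|\,n^{-1/2}\log n.\tag{8.1}$$

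Up to a bounded factor, the covariance of $\widetilde\zeta_{q,n}$ and $\widetilde\zeta_{q',n}$ is
$$\int_{\mathbb R}e^{\mathrm i(q-q')\xi}\,|e^{\mathrm i\xi}-1|^4\,|\xi|^{-H(q/n)-H(q'/n)-1}\,\mathrm d\xi.$$
Two integrations by parts bound it by $K(1+|q-q'|)^{-2}$. The covariance matrices therefore have bounded operator norms. It follows that
$$\sum_{q'}\operatorname{Cov}(\widetilde\zeta_{q,n},\widetilde\zeta_{q',n'})^2\le K\qquad\text{for all }q,n,n'.$$
Wick's formula and the Cauchy–Schwarz inequality give, for $n\le n'$,
$$\big|\operatorname{Cov}\big(\widetilde U^{ab}_n(J'),\widetilde U^{ab}_{n'}(J')\big)\big|\le K|J'|\,(n/n')^{1/2}.$$
Together with (8.1), this yields
$$\|U_n^{ab}(J')\|_2\le K|J'|^{1/2},\qquad\Big\|\sum_{r=1}^mU^{ab}_{2^r}(J')\Big\|_2\le K(|J'|\,m)^{1/2}.$$

Gaussian polynomials of degree two have exponential tails at the scale of their $L^2$ norm, and equivalent moments [17, Chapters 5 and 6]. For each $n$ there are only $O(n^2)$ sets $\nu_n(J')$, so the Borel–Cantelli lemma gives (T2). By the eighth moment, the probability that (T3) fails with constant $R$ is at most
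$$KR^{-8}\sum_{J'\text{ dyadic}}|J'|^4\sum_{m\ge1}m^{-4/3}.$$
This tends to zero as $R\to\infty$. $\square$

### 8.3 Proof of Lemma 7.6

**The expansion.** As in [3, 6], expand the white noise in a Meyer wavelet basis. Then $X=\sum_{n,l\in\mathbb Z}\mathsf g_{nl}e_{nl}$, where
$$e_{nl}(t)=2^{-nH(t)}\big(\Theta(2^nt-l,H(t))-\Theta(-l,H(t))\big).$$
Here $\Theta(x,h)$ is a constant multiple of $\int e^{\mathrm ix\xi}|\xi|^{-h-1/2}\widehat\psi(\xi)\,\mathrm d\xi$, and $\psi$ is the mother wavelet. Since $\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, all derivatives of $\Theta$ decay rapidly in $x$.

Choose $a>0$ with $J\subset[2a,1]$. For $n\ge1$, let $\Lambda_n$ consist of the pairs $(n,l)$ with $l2^{-n}\in[a,2]$. For these pairs, $t\in J$ and $r=0,1,2$,
$$|e_{nl}^{(r)}(t)|\le K2^{n(r-h+\varepsilon)}(1+|2^nt-l|)^{-2}.$$
This gives (7.5) for integer $r$, and interpolation gives the other values.

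For the remaining pairs with $n\ge1$, we have $|2^nt-l|\ge(2^n+|l|)/K$ on $J$, so
$$\|e_{nl}\|_{C^2}\le Kn^22^{-n(h-\varepsilon)}(1+|l|)^{-2}.$$
For $n\le0$, the mean value theorem gives
$$\|e_{nl}\|_{C^2}\le K(1+|n|)^22^{n(1-h-\varepsilon)}(1+|l|)^{-2}.$$
These bounds are summable, and the corresponding terms form $X^{(0)}$. This proves part 2.

The elements of $\mathcal H$ are the sums $\sum v_{nl}e_{nl}$ with $v\in\ell^2$. The same bounds therefore give $\mathcal H\subset\mathcal W^s$ for $s<h+\frac12-\varepsilon$.

**The inclusion $\mathcal W^s\subset\mathcal H$.** We complexify all spaces. Then $\mathcal H=\mathcal T(L^2(\mathbb R))$, where
$$\mathcal Tv(t)=\frac1{2\pi}\int_{\mathbb R}(e^{\mathrm it\xi}-1)\,|\xi|^{-H(t)-1/2}\,\widehat v(\xi)\,\mathrm d\xi,\qquad t\in J.$$
We show that $\mathcal H$ contains both a closed subspace of finite codimension in $\mathcal W^s$ and a dense subspace of $\mathcal W^s$. Their sum is all of $\mathcal W^s$, and the closed graph theorem then gives continuity of the inclusion.

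*Finite codimension.* Extend $H|_J$ smoothly to $\mathbb R$, constant outside a compact set, with $\inf H>0$ and $\sup H+\frac12<s$. Let $\chi$ be smooth, zero near $0$, and equal to one for $|\xi|\ge1$. For $|\xi|\ge1$, the symbol $b(t,\xi)=\chi(\xi)|\xi|^{-H(t)-1/2}$ satisfies
$$|\xi|^{-s}\le b\le1,\qquad|\partial_\xi^m\partial_t^lb|\le K_{ml}\,b\,|\xi|^{-m+l/2}.$$
We use the parametrix theorem for hypoelliptic symbols and Sobolev continuity [23, Sections 5 and 7]. They state that, under these bounds, there is a properly supported operator $\Pi$ of order $s$ such that $b(t,D)\Pi-\mathrm{Id}$ has a smooth kernel. Moreover, $\Pi$ maps compactly supported Sobolev functions of order $s$ continuously into $L^2$.

Let $\mathrm{Ext}$ be a bounded extension operator from $\mathcal W^s$ to functions supported in a fixed compact set. The difference between $b(t,D)v$ and $\mathcal T\chi(D)v$ is $\frac1{2\pi}\int b(t,\xi)\widehat v(\xi)\,\mathrm d\xi$. By the Cauchy–Schwarz inequality, this defines a bounded map from $L^2$ to $C^2(J)$. Hence
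$$\mathcal T\chi(D)\,\Pi\,\mathrm{Ext}=\mathrm{Id}+\mathcal R,$$
with $\mathcal R$ bounded from $\mathcal W^s$ to $C^2(J)$. Since $s<2$, the operator $\mathcal R$ is compact on $\mathcal W^s$. The range of $\mathrm{Id}+\mathcal R$ is thus closed, of finite codimension, and contained in $\mathcal H$.

*Density.* The functions $\mathcal Tv$ with $\widehat v\in C_c^\infty(0,\infty)$ are smooth. A continuous functional on $\mathcal W^s$ that annihilates them is a distribution $\phi$, supported in $J$, with
$$\big\langle\phi,\ (e^{\mathrm it\xi}-1)\,\xi^{-H(t)}\big\rangle=0\qquad\text{for all }\xi>0.$$
Put $\xi=e^w$. The left side is entire in $w$, so we may replace $w$ by $w+2\pi\mathrm im$. This gives
$$\big\langle\phi,\ (e^{\mathrm it\xi}-1)\,\xi^{-H(t)}e^{-2\pi\mathrm imH(t)}\big\rangle=0\qquad\text{for all }m\in\mathbb Z.$$
Near the compact set $H(J)\subset(0,1)$, the function $h\mapsto\xi^h$ agrees with a smooth 1-periodic function. Summing its Fourier series gives $\langle\phi,e^{\mathrm it\xi}-1\rangle=0$ for all $\xi>0$. The entire function $\widehat\phi$ is therefore constant, so $\phi$ is a multiple of the Dirac mass at $0$. Since $0\notin J$, we have $\phi=0$. $\square$

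## References

[1] P. Abry, G. Didier and H. Li. Two-step wavelet-based estimation for mixed Gaussian fractional processes. arXiv:1607.05167.

[2] A. Al-Harby and E. Mliki. Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices. arXiv:2609.16976.

[3] A. Ayache and M. S. Taqqu. Multifractional processes with random exponent. *Publ. Mat.* 49 (2005), 459–486.

[4] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

[5] J.-M. Bardet and D. Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* 123 (2013), 1004–1045.

[6] A. Benassi, S. Jaffard and D. Roux. Elliptic Gaussian random processes. *Rev. Mat. Iberoamericana* 13 (1997), 19–90.

[7] V. I. Bogachev. *Gaussian Measures.* American Mathematical Society, 1998.

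[8] C. Cai. Truncated signature information for mixed fractional Brownian paths. arXiv:2606.09121.

[9] P. Cheridito. Mixed fractional Brownian motion. *Bernoulli* 7 (2001), 913–934.

[10] C. Chong, T. Delerue and F. Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

[11] J.-F. Coeurjolly. Identification of multifractional Brownian motion. *Bernoulli* 11 (2005), 987–1008.

[12] D. Crisan, M. Kouritzin and J. Xiong. Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14 (2009), 1863–1883.

[13] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22 (1994), 106–117.

[14] M. Dozzi, Y. Mishura and G. Shevchenko. Asymptotic behavior of mixed power variations and statistical estimation in mixed models. arXiv:1301.0993.

[15] P. Friz and A. Shekhar. Doob–Meyer for rough paths. *Bull. Inst. Math. Acad. Sin. (N.S.)* 8 (2013), 73–84.

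[16] R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control* 22 (1977), 728–740.

[17] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[18] S. Jin, Q. Peng and H. Schellhorn. Estimation of the pointwise Hölder exponent of hidden multifractional Brownian motion using wavelet coefficients. *Stat. Inference Stoch. Process.* 21 (2018), 113–140.

[19] R. F. Peltier and J. Lévy Véhel. Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645, 1995.

[20] Q. Peng and R. Zhao. A general class of multifractional processes and stock price informativeness. arXiv:1708.04217.

[21] J. Picard. Representation formulae for the fractional Brownian motion. arXiv:0912.3168.

[22] A. Schell and H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. arXiv:2102.02876.

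[23] M. A. Shubin. *Pseudodifferential Operators and Spectral Theory.* Second edition, Springer, 2001.

[24] H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* 117 (2007), 57–70.
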